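\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Grima}{Gr{\'i}ma}
\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{Layered Codes and Converses for Authentication over Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties who share a key wish to communicate reliably while keeping the average probability of accepting a forgery exponentially small.
Perazzone, Graves, Yu and Blum gave an inner bound on the achievable message rates, forgery exponents and key rates when the attack channel is noiseless, and left the converse open.
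For finite memoryless channels, we prove an inner bound that contains theirs, has any number of superposition layers, and covers a noisy attack channel and repeated use of the key.
On suitable channels and rates in their model, our bound is optimal while theirs needs almost twice the key; no larger factor is possible.
For one transmission and any attack channel, the multi-letter form of our bound is the capacity region, and the strong converse holds.
In this setting we obtain single-letter answers when the key rate is zero, when the adversary's observation is less noisy than the receiver's, when the message rate exceeds an explicit threshold, and when all three channels are binary erasure channels.
For a noiseless attack channel, we also give a single-letter formula for the key needed per transmission in the limit of many transmissions.
\end{abstract}

\section{Introduction}
A receiver on an open medium has to decide both what was sent and who sent it.
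A shared secret key lets it make the second decision safely against an adversary of unlimited computing power.
Simmons \cite{simmons} showed that, over noiseless links, each bit of protection costs two bits of key.
Maurer \cite{maurer} derived bounds of this kind from hypothesis testing.

Noise can lower the cost in two ways.
Noise in the adversary's observation hides the key, as Lai, El Gamal and Poor \cite{lai} showed for keys of vanishing rate.
Noise in the adversary's transmission can expose a forgery even without a key.
Gungor and Koksal \cite{gungor} gave achievable exponents in a model with both effects.
In a related keyless model, Tu and Lai \cite{tu} found the optimal exponent at zero message rate and gave bounds at positive rates.

Perazzone, Graves, Yu and Blum \cite{source} studied the region of achievable triples of message rate $r$, average type I error exponent $\alpha$ and key rate $\kappa$.
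Their model has a main channel $t$, an eavesdropping channel $q$ and an attack channel $\tilde t$.
Their main theorem is an inner bound for noiseless $\tilde t$, built on a two-layer superposition code.
They later refined it and extended it to several transmissions under one key \cite{part1}, again without a converse.
The matching bounds of \cite{part2} concern a weaker requirement, which disregards atypical observations of the adversary.

This paper keeps the average requirement and makes four contributions.
\begin{enumerate}
\item We give an inner bound for every triple $(t,q,\tilde t)$, any number of layers and any number of transmissions (Theorem~\ref{thm:inner}). It contains the bound of \cite{source}.
\item We show that the extra layers are needed already for one transmission and noiseless $\tilde t$. For every $L$ there are channels and rates at which our bound is optimal, while its restriction to $L$ layers needs almost twice the key (Theorem~\ref{thm:gap}). In particular, the converse to the bound of \cite{source} is false.
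\item For one transmission and every $(t,q,\tilde t)$, we prove that the multi-letter form of the bound is the capacity region at every error probability below one (Theorem~\ref{thm:cap}). A single-letter outer bound is tight in several regimes (Theorem~\ref{thm:outer}).
\item For noiseless $\tilde t$ and every $(t,q)$, we determine in single-letter form the key needed per transmission as the number of transmissions grows (Theorem~\ref{thm:many}).
\end{enumerate}
We do not obtain a single-letter description of the one-transmission region for all channels.

\section{Notation, Model, and Metrics}

\subsection{Notation}
All alphabets are finite, logarithms are binary, and $|a|^+=\max(a,0)$.
Bold letters are sequences of length $n$.
We write $h$ for the binary entropy, $d(\cdot\|\cdot)$ for the binary divergence, and $D(\nu\|q|P)$ for the conditional divergence.
The set of channels from $\mc X$ to $\mc Y$ is $\mc P(\mc Y|\mc X)$.
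The output law of a channel $\tilde t$ with input law $\xi$ is $\tilde t\xi$.
A subscript on an information measure, as in $I_\nu$ or $I_Q$, names the channel or law under which it is computed.
Markov chains are written $S-U-Y$.

\subsection{Model}
We use the discrete memoryless adversarial substitution channel DM-ASC$(t,q,\tilde t)$ of \cite{source}, over $j$ rounds as in \cite{part1}.
Alice reaches Bob through $t\in\mc P(\mc Y|\mc X)$.
The adversary \Grima{} observes Alice through $q\in\mc P(\mc Z|\mc X)$ and reaches Bob through $\tilde t\in\mc P(\mc Y|\mc V)$.
The identity channel is written $\tilde t=1$, and $C(t)$ is the Shannon capacity of $t$.

Alice and Bob share a uniform key $K\in\mc K$.
In round $i\le j$, Alice maps $K$ and a fresh uniform message $M_i\in\mc M$ to $\mb X_i$ with a stochastic encoder $f_i$, using fresh randomness.
\Grima{} receives $\mb Z_i$.
If he does not attack, Bob receives the output $\mb Y_i$ of $t^{\otimes n}$.
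If he attacks, he draws an input $\mb V\sim\psi(\cdot|\mb Z_1,\dots,\mb Z_i)$, and Bob receives the output of $\tilde t^{\otimes n}$ instead.
From the received sequence and $K$, a possibly stochastic decoder $\varphi_i$ produces $\hat M_i\in\mc M\cup\{!\}$, where $!$ means rejection.

Throughout, we assume that each $y\in\mc Y$ has $\tilde t(y|v)>0$ for some $v$.
This excludes only a trivial case.
Symbols that nobody can produce may be deleted.
If Alice can produce a symbol that \Grima{} cannot, she spends $\lceil\sqrt n\rceil$ channel uses on it and Bob insists on seeing it.
Forgery is then impossible, without a key, at all rates up to $C(t)$.

\subsection{Performance Metrics}
The message error and the average type I error of a code are
\[
\varepsilon=\max_i\Pr(\hat M_i\ne M_i),\qquad
\omega=\max_i\max_\psi\Pr\nolimits_\psi(\hat M_i\notin\{M_i,!\}).
\]
The first is computed without an attack, and the second under the attack $\psi$ in round $i$.

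\begin{define}
Let $r>0$, $\alpha,\kappa\ge0$ and $0\le\epsilon<1$.
The triple $(r,\alpha,\kappa)$ belongs to $\mc C_{j,\epsilon}$ if there are $j$-round codes, one for each block length $n$, with $\limsup\varepsilon\le\epsilon$ and
\[
\log|\mc M|\ge nr-o(n),\qquad \omega\le2^{-n\alpha+o(n)},\qquad \log|\mc K|\le n\kappa+o(n).
\]
The \emph{average authentication region} is $\mc C_A=\mc C_{1,0}$.
The least key rate is $\kappa_j(r,\alpha)=\inf\{\kappa:(r,\alpha,\kappa)\in\mc C_{j,0}\}$.
\end{define}

Here $\kappa$ counts the key for all $j$ rounds, so the key consumption rate of \cite{part1} is $\kappa/j$.
All regions and closures are taken within $\{r>0,\ \alpha,\kappa\ge0\}$.
Each $\mc C_{j,\epsilon}$ is closed, by a diagonal argument.

\section{Background}
We recall the schemes on which our code builds, the bound to be improved, and one converse tool.

\subsection{Lai's and Simmons' Strategies}
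In \cite{lai}, Alice sends the key inside a wiretap code and Bob compares it with his copy.
In Simmons' strategy, as used in \cite{source}, each key selects a random subset of the codewords and Bob rejects the others.
The first strategy spends one key bit per bit of protection but needs a secrecy advantage.
The second spends two bits and needs no advantage.
Our code uses random subsets alone, and its analysis accounts for what the channel hides about them.

\subsection{Perazzone, Graves, Yu and Blum's Bounds}
Let $U-X-(Y,Z)$, where $Y$ and $Z$ are the outputs of $t$ and $q$, and let $W$ be a function of $U$.
The main theorem of \cite{source} states that, for $\tilde t=1$, the region $\mc C_A$ contains the triples with
\begin{equation}\label{eq:old}
r+\alpha\le I(U;Y),\qquad \alpha\le\kappa,\qquad 2\alpha-\kappa\le\min\{I(U;Y|W),\,s_0\},
\end{equation}
where
\begin{equation}\label{eq:s0}
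s_0=\min_{\mu\in\mc P(\mc Z|\mc U)}\Big\{D(\mu\|P_{Z|U}|P_U)
+\big|I(U;Y|W)-I_\mu(U;Z|W)+|I(W;Y)-I_\mu(W;Z)|^+\big|^+\Big\}.
\end{equation}
The refinement \cite{part1} works with the same two-layer secrecy term and with a larger divergence, in which the conditional type of $X$ given $U$ is held fixed.
We adopt that device.
Related exponents for guessing a wiretapped message were derived by Chan \cite{chan} for two layers and by Merhav \cite{merhav} for one.

\subsection{Csisz\'ar and K\"orner's Bound}
For $0\le R\le C(t)$ define
\[
C_s(t,q;R)=\max\{I(U;Y|W)-I(U;Z|W):\ W-U-X-(Y,Z),\ I(U;Y)\ge R\}.
\]
We use the following facts from \cite{ck78} and \cite[Ch.~17]{ck}.
The auxiliary alphabets can be bounded, so $C_s$ is upper semicontinuous as well as nonincreasing in $R$.
The value $C_s(t,q;0)$ is the secrecy capacity, and it vanishes exactly when $q$ is less noisy than $t$.
Finally, whenever $(S,U)-\mb X-(\mb Y,\mb Z)$,
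\begin{equation}\label{eq:ck}
I(U;\mb Y|S)-I(U;\mb Z|S)\le n\,C_s\big(t,q;\tfrac1nI(U;\mb Y|S)\big).
\end{equation}
This is the Csisz\'ar sum identity with auxiliaries $W'=(l,S,Y^{l-1},Z_{l+1}^n)$ and $U'=(U,W')$, where $l$ is a uniform coordinate.

\section{Authentication Capacity Region}
We state the inner bound first, then measure its gain, and then give the converses.
The attack channel enters through
\[
\sG(Y|S)=\min_{\xi\in\mc P(\mc V|\mc S)}D(P_{Y|S}\|\tilde t\xi|P_S).
\]
This is the exponential cost to \Grima{} of imitating $Y$ when he knows $S$.
We write $\sG(Y)$ when $S$ is constant, and use $\tilde t^{\otimes n}$ in the definition for sequences.
If $\tilde t=1$, then $\sG=0$.

\begin{define}
An \emph{$L$-layering} consists of random variables $U=(U_1,\dots,U_L)$ and $X$, with $U-X-Y$ and $P_{Y|X}=t$, and of rates
\[
R_0\ge R_1\ge\dots\ge R_L=0,\qquad R_\ell\le I(U;Y|U^\ell).
\]
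Here $U^\ell=(U_1,\dots,U_\ell)$ and $U^0$ is constant.
\end{define}

Let $\nu$ range over the channels in $\mc P(\mc Z|\mc U\times\mc X)$ with $\nu(z|u,x)=0$ whenever $q(z|x)=0$.
For a layering, put
\begin{align*}
\gamma&=\min_{0\le\ell\le L}\{\sG(Y|U^\ell)+I(U;Y|U^\ell)-R_\ell\},&
\sD(\nu)&=D(\nu\|q|P_{UX}),\\
\sE(\nu)&=\max_{0\le\ell\le L}\{R_\ell-I_\nu(U;Z|U^\ell)\},&
s&=\min_\nu\{\sD(\nu)+\sE(\nu)\}.
\end{align*}
All four quantities are nonnegative.
The exponent $\gamma$ bounds \Grima's chance of making Bob decode any codeword at all.
The exponent $s$ bounds his chance of guessing the codeword that Alice sent.

\begin{theorem}\label{thm:inner}
Fix a DM-ASC$(t,q,\tilde t)$, a layering, $j\ge1$ and $\beta\ge0$, and let
\[
\Psi_j(\beta)=\max\Big\{\sum_{i=1}^j\big(|\beta-\sE(\nu_i)|^+-\sD(\nu_i)\big):\ \sum_{i=1}^j\sD(\nu_i)\le\beta\Big\}.
\]
If $r+\beta\le R_0$, $\alpha\le\gamma+\beta$ and $\kappa\ge\beta+\Psi_j(\beta)$, then $(r,\alpha,\kappa)\in\mc C_{j,0}$.
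In particular, $\mc C_A$ contains the set $\mc R_L(t,q,\tilde t)$ of triples that satisfy, for some $L$-layering,
\begin{equation}\label{eq:RL}
r\le R_0,\qquad r+\alpha\le R_0+\gamma,\qquad \alpha-\kappa\le\gamma,\qquad 2\alpha-\kappa\le2\gamma+s.
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:inner}.\end{IEEEproof}

To recover \eqref{eq:old}, let $\tilde t=1$ and take the two layers $(W,U)$, with $R_0=I(U;Y)$ and $R_1=I(U;Y|W)$.
Then $\gamma=0$.
Let $\mu$ be the channel from $U$ to $Z$ induced by $\nu$.
Since $|a+|b|^+|^+=\max(0,a,a+b)$, the second term in \eqref{eq:s0} equals $\sE(\nu)$.
By convexity, the first term is at most $\sD(\nu)$.
Hence $s\ge s_0$, so $\mc R_2$ contains \eqref{eq:old}, and the constraint $2\alpha-\kappa\le I(U;Y|W)$ can be dropped.
The least $\sD(\nu)$ for a given $\mu$ is the divergence $\mathbb F$ of \cite{part1}.
So $\mc R_2$ also contains the version of \eqref{eq:old} that uses this divergence.

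No fixed number of layers suffices.

\begin{theorem}\label{thm:gap}
Let $\tilde t=1$.
For every $L\ge1$ and $\eta>0$ there are a channel $t$, a degraded version $q$ of $t$, and $r,\alpha>0$ with $r+\alpha=C(t)$, such that
\begin{enumerate}
\item $(r,\alpha,\alpha)\in\mc R_{L'}$ for some $L'$;
\item if $(r,\alpha,\kappa)$ lies in the closed convex hull of $\mc R_L$, then $\kappa\ge(2-\eta)\alpha$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:gap}.\end{IEEEproof}

For $\tilde t=1$, every code needs $\kappa\ge\alpha$ (see Theorem~\ref{thm:outer}), and one layer achieves $\kappa=2\alpha$ whenever $r+\alpha\le C(t)$.
Thus the point in part 1 is optimal, and the factor $2$ cannot be increased.

For a single layer, the rate $R_0$ can be eliminated.

\begin{cor}\label{cor:one}
Let $U-X-Y$ with $P_{Y|X}=t$, and put $\bar R=I(U;Y)+\sG(Y)-\sG(Y|U)$.
Then $\mc R_1$ contains every triple with
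\begin{gather*}
r\le I(U;Y),\qquad r+\alpha\le I(U;Y)+\sG(Y),\qquad \alpha-\kappa\le\sG(Y|U),\\
2\alpha-\kappa\le2\sG(Y|U)+\min_\nu\{\sD(\nu)+|\bar R-I_\nu(U;Z)|^+\}.
\end{gather*}
\end{cor}
\begin{IEEEproof}
Take $R_0=\max(r,\bar R)$.
Convexity gives $\sG(Y)\le\sG(Y|U)$, so $R_0\le I(U;Y)$.
Also $\gamma=I(U;Y)+\sG(Y)-R_0$.
If $R_0=r$, then $\alpha\le\gamma$ and \eqref{eq:RL} follows.
Otherwise $\gamma=\sG(Y|U)$, and the hypotheses give \eqref{eq:RL} directly.
\end{IEEEproof}

An exponent of the form $I+\sG-r$ also governs false alarms in asynchronous communication, where the alternative to a codeword is a fixed noise law; see \cite{async}.
When applied to blocks of letters, our bound is exact.

\begin{theorem}\label{thm:cap}
For every DM-ASC$(t,q,\tilde t)$ and every $0\le\epsilon<1$,
\[
\mc C_{1,\epsilon}=\mc C_A=\overline{\bigcup_{n\ge1}\tfrac1n\,\mc R_1(t^{\otimes n},q^{\otimes n},\tilde t^{\otimes n})}.
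\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:cap}.\end{IEEEproof}

The same argument yields a single-letter outer bound.

\begin{theorem}\label{thm:outer}
If $(r,\alpha,\kappa)\in\mc C_A$, then some $P_X$ satisfies
\begin{gather}
r\le I(X;Y),\qquad r+\alpha\le I(X;Y)+\sG(Y),\label{eq:feas}\\
\alpha-\kappa\le\sG(Y|X),\qquad
2\alpha-\kappa\le2\sG(Y|X)+D(\nu\|q|P_X)+C_s(t,\nu;0)\label{eq:outer}
\end{gather}
for all $\nu\in\mc P(\mc Z|\mc X)$ that vanish where $q$ does.
The key rate $\kappa_1(r,\alpha)$ is finite exactly when some $P_X$ satisfies \eqref{eq:feas}.
In that case, let $\beta^*=|\alpha-\max\sG(Y|X)|^+$, with the maximum over these $P_X$. Then
\begin{enumerate}
\item $\beta^*\le\kappa_1(r,\alpha)\le2\beta^*$, so $(r,\alpha,0)\in\mc C_A$ exactly when $\beta^*=0$;
\item $\kappa_1(r,\alpha)=2\beta^*$ if $q$ is less noisy than $t$;
\item $\kappa_1(r,\alpha)=\beta^*$ if $r\ge\log\sum_z\max_xq(z|x)$.
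\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:outer}.\end{IEEEproof}

The constraint $\sum_i\sD(\nu_i)\le\beta$ in Theorem~\ref{thm:inner} gives \Grima{} a single budget of channel luck for all rounds.
Over many rounds, most of his observations are therefore nearly typical.
Two layers are then enough.

\begin{theorem}\label{thm:many}
For every DM-ASC$(t,q,1)$ and all $r>0$, $\alpha\ge0$ with $r+\alpha\le C(t)$,
\[
\lim_{j\to\infty}\frac{\kappa_j(r,\alpha)}{j}=|\alpha-C_s(t,q;r+\alpha)|^+.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:many}.\end{IEEEproof}

\section{Examples}

\subsection{BEC Analysis}
Let $t,q,\tilde t$ be binary erasure channels (BECs) with erasure probabilities $\lambda_t,\lambda_q,\tilde\lambda\in(0,1)$.
\Grima{} can match everything about $Y$ except its erasure probability, so every single-letter $\sG$ equals $g=d(\lambda_t\|\tilde\lambda)$.
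The region $\mc C_A$ is exactly
\begin{gather*}
r\le1-\lambda_t,\qquad r+\alpha\le1-\lambda_t+g,\qquad \alpha-\kappa\le g,\\
2\alpha-\kappa\le2g+\min_{0\le x\le1}\{d(x\|\lambda_q)+|x-\lambda_t|^+\}.
\end{gather*}
For the converse, take $\nu=\mathrm{BEC}(x)$ in Theorem~\ref{thm:outer}.
Then $I(U;Y|W)-I_\nu(U;Z|W)=(x-\lambda_t)I(U;X|W)$, so $C_s(t,\nu;0)=|x-\lambda_t|^+$.
For achievability, take $U=X$ uniform in Corollary~\ref{cor:one}.
With $x$ and $J$ as in Lemma~\ref{lem:bec} of Appendix~\ref{app:pre}, the expression minimized in the corollary is at least
\[
d(x\|\lambda_q)+J+|x-J-\lambda_t|^+\ge d(x\|\lambda_q)+|x-\lambda_t|^+.
\]

\subsection{BSC Examples}
Now let the three channels be binary symmetric (BSCs), with crossover probabilities $\lambda_t,\lambda_q,\tilde\lambda\in(0,\frac12)$.
Here $\sG(Y|X)=g$, where $g=d(\lambda_t\|\tilde\lambda)$ if $\tilde\lambda>\lambda_t$ and $g=0$ otherwise.
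A uniform $\xi$ shows that $I(X;Y)+\sG(Y)\le1-h(\lambda_t)$, with equality for uniform $X$.
So \eqref{eq:feas} can be met exactly when $r+\alpha\le1-h(\lambda_t)$, and $\beta^*=|\alpha-g|^+$.
For $\lambda_q\le\lambda_t$, the whole region is therefore
\[
\alpha\le\min\{1-h(\lambda_t)-r,\ g+\kappa/2\}.
\]

The numerical example of \cite{source} has $\lambda_t=0.1$ and $\lambda_q=0.15$.
Take $r=0.48$ and $\alpha=0.05$.
If $\tilde t=1$, then \eqref{eq:outer} with $\nu=t$ forces $\kappa\ge0.1-d(0.1\|0.15)>0.084$.
If instead $\tilde\lambda=0.2$, then $g\approx0.053$, and the same pair is achievable with $\kappa=0$.

\appendix

\subsection{Preliminaries}\label{app:pre}
We use the standard estimates for types \cite[Ch.~2]{ck}.
There are polynomially many joint types.
A nonempty conditional type class with conditional entropy $H$ has $2^{nH+O(\log n)}$ elements.
A memoryless channel gives each of them probability $2^{-n(H+D)}$, where $D$ is the conditional divergence from the channel, and gives the class probability at most $2^{-nD}$.
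Consequently, if $\mb U$ is uniform on a conditional type class given $\mb s$, then for any fixed $\mb a$,
\begin{equation}\label{eq:hit}
\Pr\big((\mb s,\mb U,\mb a)\text{ has type }Q\big)\le2^{-nI_Q(U;A|S)+O(\log n)}.
\end{equation}
The following three lemmas are proved in Appendix~\ref{app:lem}.
The first is a form of the Chernoff bound.

\begin{lemma}\label{lem:ch}
Let $\Xi$ be a sum of $[0,b]$-valued variables that are either independent or sampled without replacement from a finite population.
Then $\Pr(\Xi>2\Ex\Xi+n^2b)\le2^{-n^2}$.
\end{lemma}

\begin{lemma}\label{lem:G}
\emph{(a)} $\sG(Y|S)$ is finite and continuous in $P_{SY}$, and $\sG(Y|S)\le\sG(Y|U)$ if $S-U-Y$.

\emph{(b)} If $S$ is a function of $U$, then $\min_{\xi\in\mc P(\mc V|\mc S)}D(P_{Y|U}\|\tilde t\xi|P_U)=I(U;Y|S)+\sG(Y|S)$.

\emph{(c)} Let $(S,\mb Y,\tilde{\mb Y})$ be jointly distributed, with expected Hamming distance $O(\sqrt n)$ between $\mb Y$ and $\tilde{\mb Y}$.
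Then $H(\mb Y|S)-H(\tilde{\mb Y}|S)$ and $\sG(\mb Y|S)-\sG(\tilde{\mb Y}|S)$ are $O(\sqrt n\log n)$, uniformly in $S$.
\end{lemma}

\begin{lemma}\label{lem:bec}
Let $B$ be a uniform bit, and let $\nu$ erase it with a probability that may depend on $B$.
Let $x$ be the overall erasure probability, and let $J$ be the mutual information between $B$ and the erasure indicator.
Then $D(\nu\|\mathrm{BEC}(\lambda)|P_B)=d(x\|\lambda)+J$ and $H_\nu(B|Z)\ge x-J$.
\end{lemma}

\subsection{Code construction and analysis for Theorem~\ref{thm:inner}}\label{app:inner}
The definition of $s$ gives $\Psi_j(\beta)\le j|\beta-s|^+$.
So the claim about \eqref{eq:RL} follows from the first claim with $j=1$ and $\beta=|\alpha-\gamma|^+$.

For the first claim, multiply all $R_\ell$ by $1-\eta$.
This does not lower $\gamma$, lowers $R_0$ by $\eta R_0$, and raises $\Psi_j(\beta)$ by at most $j\eta R_0$.
As $\mc C_{j,0}$ is closed, we may therefore assume that each $R_\ell$ is either zero or strictly below $I(U;Y|U^\ell)$.

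\subsubsection{Code construction}
Choose $n$-types $P^{(n)}\to P_{UX}$ and put $b_\ell=\lfloor nR_\ell\rfloor$.

\noindent\textbf{Random codebook generation:}
Form a tree of depth $L$ in which each node at depth $\ell-1$ has $2^{b_{\ell-1}-b_\ell}$ children.
Give each node at depth $\ell$ a label in $\mc U_\ell^n$.
Given the earlier levels, these labels are independent, and each is uniform on the conditional type class $P^{(n)}_{U_\ell|U^{\ell-1}}$ of its ancestors' labels.
Let $\mc B$ be the set of $2^{b_0}$ leaves.
For $c\in\mc B$, let $\mb u(c)\in\mc U^n$ collect the labels on the path to $c$.

\noindent\textbf{Keys:}
Put $T=2^{\lfloor n\beta\rfloor}$, $|\mc M|=|\mc B|/T$ and $|\mc K|=2^{\lceil n\kappa\rceil}$.
For every round $i$ and key $k$, independently draw a uniform injection $\chi_{i,k}:\mc M\to\mc B$.
Call its image $\mc B_{i,k}$.

\noindent\textbf{Encoder:}
Alice sets $c=\chi_{i,k}(m)$.
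She sends a sequence drawn uniformly from those $\mb x$ for which $(\mb u(c),\mb x)$ has type $P^{(n)}$.

\noindent\textbf{Decoder:}
A leaf $c$ \emph{matches} $\mb y$ if the type of $(\mb u(c),\mb y)$ is within $n^{-1/3}$, in every entry, of the $(U,Y)$ marginal of $P^{(n)}\times t$.
If exactly one leaf of $\mc B$ matches, and it lies in $\mc B_{i,k}$, Bob outputs its preimage under $\chi_{i,k}$.
Otherwise he rejects.

\subsubsection{Message error analysis}
For a given tree, let $\varepsilon_0$ be the probability that a uniformly chosen leaf $c$, when sent, is not the unique match.
By Chebyshev's inequality, $c$ itself matches with probability $1-o(1)$.

Fewer than $2^{b_\ell}$ other leaves have their last common ancestor with $c$ at depth $\ell$, and there are none if $R_\ell=0$.
Given $\mb u(c)$ and $\mb Y$, the word of such a leaf is uniform on a conditional type class given the first $\ell$ labels.
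By \eqref{eq:hit}, it matches with probability at most $2^{-nI(U;Y|U^\ell)+o(n)}$.
Hence $\Ex\varepsilon_0\to0$.

For a given tree, the error in each round has mean at most $\varepsilon_0$ over the injections.
So $\varepsilon\le2j\varepsilon_0$ with probability at least $\frac12$.

\subsubsection{Type I error analysis}
\emph{Step 1: producing a match.}
Let $\Gamma$ be the maximum over $\mb v$ of the probability that some leaf matches the output of $\tilde t^{\otimes n}(\cdot|\mb v)$.
We show that, with probability tending to one over the tree,
\begin{equation}\label{eq:Gamma}
\Gamma\le2^{-n\gamma+o(n)}.
\end{equation}
Fix $\mb v$ and a joint type $Q_{UV}$.
Let $\Lambda_\ell$ count the nodes at depth $\ell$ whose path labels have joint type $Q_{U^\ell V}$ with $\mb v$.
Given the earlier levels, $\Lambda_\ell$ is a sum of independent indicators, and only children of counted nodes contribute.
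By \eqref{eq:hit} and Lemma~\ref{lem:ch}, except with probability $2^{-n^2}$,
\[
\Lambda_\ell\le\Lambda_{\ell-1}\,2^{n[R_{\ell-1}-R_\ell-I_Q(U_\ell;V|U^{\ell-1})]+O(\log n)}+n^2.
\]
There are $2^{O(n)}$ choices of $(\mb v,Q,\ell)$, so with probability tending to one this holds for all of them.
Iterating from $\Lambda_0\le1$ and using the chain rule gives
\begin{equation}\label{eq:pack}
\Lambda_L\le\max_\ell2^{n[R_\ell-I_Q(U;V|U^\ell)]+O(\log n)}.
\end{equation}
For each counted leaf, the channel output extends $Q_{UV}$ to a given type $Q_{UVY}$ with probability at most $2^{-nD(Q_{Y|UV}\|\tilde t|Q_{UV})}$.
By the chain rule, data processing and Lemma~\ref{lem:G}(b),
\begin{align*}
I_Q(U;V|U^\ell)+D(Q_{Y|UV}\|\tilde t|Q_{UV})
&=D(Q_{VY|U}\|Q_{V|U^\ell}\times\tilde t\,|Q_U)\\
&\ge D(Q_{Y|U}\|\tilde tQ_{V|U^\ell}|Q_U)\\
&\ge I_Q(U;Y|U^\ell)+\sG_Q(Y|U^\ell).
\end{align*}
A match forces $Q_{UY}=P_{UY}+o(1)$.
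By continuity, the last line is then at least $R_\ell+\gamma-o(1)$.
Combining this with \eqref{eq:pack} and summing over types proves \eqref{eq:Gamma}.
Fix trees that satisfy \eqref{eq:Gamma} and $\varepsilon_0\to0$.

\emph{Step 2: \Grima's observation.}
We tell \Grima{} the conditional type $\nu$ of $\mb Z$ given $(\mb u(c),\mb X)$, with unused rows set equal to $q$.
This can only help him.
Write $o=(\mb z,\nu)$, and let $p(o|c)$ be its law given the leaf.
Until the end of the proof, $\sD$ and $\sE$ are computed with $P^{(n)}$.
For every $c$,
\begin{equation}\label{eq:mass}
\sum_{\mb z}p(\mb z,\nu|c)\le2^{-n\sD(\nu)}.
\end{equation}
By \eqref{eq:hit}, the encoder picks an $\mb x$ compatible with $(\mb z,\nu)$ with probability at most $2^{-nI_\nu(X;Z|U)+O(\log n)}$.
Each such $\mb x$ produces $\mb z$ with probability $2^{-n[\sD(\nu)+H_\nu(Z|U,X)]}$.
Thus
\[
p(\mb z,\nu|c)\le2^{-n[\sD(\nu)+H_\nu(Z|U)]+O(\log n)}.
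\]
If this probability is positive, then $\mb z$ lies in the conditional type class induced by $\nu$, given the first $\ell$ labels of $c$.
So at most $2^{b_0-b_\ell}2^{nH_\nu(Z|U^\ell)}$ sequences $\mb z$ have $p(\mb z,\nu|c)>0$ for some $c$.
Choosing the best $\ell$ gives
\begin{equation}\label{eq:guess}
\frac1{|\mc B|}\sum_{\mb z}\max_cp(\mb z,\nu|c)\le2^{-n[\sD(\nu)+\sE(\nu)]+O(\log n)}.
\end{equation}
Define
\[
\bar p(o)=\frac1{|\mc B|}\sum_cp(o|c),\qquad p^*(o)=2\bar p(o)+\frac{n^2}{|\mc M|}\max_cp(o|c).
\]
From \eqref{eq:mass} and \eqref{eq:guess},
\begin{equation}\label{eq:pstar}
\sum_{\mb z}p^*(\mb z,\nu)\le2^{n[|\beta-\sE(\nu)|^+-\sD(\nu)]+O(\log n)}.
\end{equation}

\emph{Step 3: the keys.}
Given key $k$, the observation in round $i$ has law $p_i(o|k)=|\mc M|^{-1}\sum_{c\in\mc B_{i,k}}p(o|c)$.
This is a sum sampled without replacement, with mean $\bar p(o)$.
By Lemma~\ref{lem:ch} and a union bound, with probability tending to one,
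\begin{equation}\label{eq:env}
p_i(o|k)\le p^*(o)\qquad\text{for all }i,k,o.
\end{equation}
Fix a round $i$, observations $o^i=(o_1,\dots,o_i)$ and a leaf $c'$.
Put
\[
w_k=\frac1{|\mc K|}\prod_{l<i}p_l(o_l|k),\qquad
\zeta_k=\frac{\mathsf 1\{c'\in\mc B_{i,k}\}}{|\mc M|}\sum_{c\in\mc B_{i,k}\setminus\{c'\}}p(o_i|c),\qquad
\Sigma(o^i,c')=\sum_kw_k\zeta_k.
\]
Then $\Sigma(o^i,c')$ is the probability that \Grima{} sees $o^i$, that $c'$ is valid for the key in round $i$, and that $c'$ is not the leaf sent in that round.

Two distinct leaves both lie in $\mc B_{i,k}$ with probability at most $T^{-2}$, so $\Ex\zeta_k\le\bar p(o_i)/T$.
Given the injections of the earlier rounds, the variables $w_k\min\{\zeta_k,p^*(o_i)\}$ are independent.
Apply Lemma~\ref{lem:ch} to their sum, with $b=p^*(o_i)\max_kw_k$.
Under \eqref{eq:env}, the truncation has no effect and $w_k\le|\mc K|^{-1}\prod_{l<i}p^*(o_l)$.
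Hence, with probability tending to one, all $(i,o^i,c')$ satisfy
\begin{equation}\label{eq:Sigma}
\Sigma(o^i,c')\le\frac2T\,\bar p(o_i)\sum_kw_k+\frac{n^2}{|\mc K|}\prod_{l\le i}p^*(o_l).
\end{equation}
Fix injections that satisfy \eqref{eq:Sigma} and $\varepsilon\le2j\varepsilon_0$.

Given \Grima's input, Bob's observation is independent of the key and of Alice's leaf.
The events ``$c'$ is the unique match'' are disjoint and have total probability at most $\Gamma$.
So any attack in round $i$ succeeds with probability at most
\[
\Gamma\sum_{o^i}\max_{c'}\Sigma(o^i,c').
\]
For those $o^i$ with $\sum_{l\le i}\sD(\nu_l)>\beta$, use $\Sigma(o^i,c')\le\Pr(o^i)$.
By \eqref{eq:mass}, they contribute at most $2^{-n\beta+O(\log n)}$ to the sum.

For the other $o^i$, use \eqref{eq:Sigma}.
Its first term sums to at most $2/T$.
By \eqref{eq:pstar}, its second term sums to at most $2^{n[\Psi_j(\beta)-\kappa]+o(n)}$.
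Here we complete $(\nu_1,\dots,\nu_i)$ to $j$ channels with copies of $q$, which add nonnegative terms.
We also use that, by continuity and compactness, the maximum computed with $P^{(n)}$ is at most $\Psi_j(\beta)+o(1)$.
Since $\kappa\ge\beta+\Psi_j(\beta)$, we conclude that $\omega\le2^{-n(\gamma+\beta)+o(n)}$.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Choose an integer $N\ge448L/\eta$.
Let $\mc A$ be the disjoint union of classes $\mc A_1,\dots,\mc A_N$ with $|\mc A_i|=4^{N-i}$.
Put $\pi_i=|\mc A_i|/|\mc A|$ and $\delta_i=2^{i-N-3}\le\frac18$.
The number $\tau=\pi_i\delta_i^2$ does not depend on $i$.

The input is $X=(A,B)\in\mc A\times\{0,1\}$.
Both channels deliver $A$ and may erase $B$.
Channel $t$ erases it with probability $\frac12$.
Channel $q$ erases it with probability $\lambda_i=\frac12+\delta_i$ when $A\in\mc A_i$.
Thus $q$ is a degraded version of $t$, and $C=C(t)=\log|\mc A|+\frac12$.
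Set
\[
\alpha=\sum_i\pi_i\,d(\tfrac12\|\lambda_i),\qquad r=C-\alpha.
\]
Pinsker's inequality gives $\alpha\ge2N\tau$.
Also $\alpha\le d(\frac12\|\frac58)<\frac12$, so $r>0$.
Since $\tilde t=1$, every layering has $\gamma=0$.

\subsubsection{Achievability with $N+1$ layers}
Let $X$ be uniform, $U_1=A$, and $U_{i+1}=B\,\mathsf 1\{A\in\mc A_i\}$ for $1\le i\le N$.
Take $R_\ell=I(X;Y|U^\ell)$, so that $R_0=C$.
For any $\nu$, put $e_i=H_\nu(B|Z,A\in\mc A_i)$.
For $1\le\ell\le N+1$,
\[
R_\ell-I_\nu(U;Z|U^\ell)=\sum_{i\ge\ell}\pi_i(e_i-\tfrac12).
\]
The numbers $\theta_i=\log\frac{\lambda_i}{1-\lambda_i}$ increase with $i$ and lie in $(0,1)$.
Set $\theta_0=0$ and $\theta_{N+1}=1$, and average the last display with weights $\theta_\ell-\theta_{\ell-1}$.
This gives $\sE(\nu)\ge\sum_i\pi_i\theta_i(e_i-\frac12)$.

Now apply Lemma~\ref{lem:bec} separately to each value of $A$.
It shows that $\sD(\nu)+\sE(\nu)$ is at least an average over $A$ of terms of the form
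\[
d(x\|\lambda_i)+J+\theta_i(x-J-\tfrac12)\ \ge\ d(x\|\lambda_i)+\theta_i(x-\tfrac12)\ \ge\ d(\tfrac12\|\lambda_i).
\]
The last step holds because $d(\cdot\|\lambda_i)$ is convex, with slope $-\theta_i$ at $\frac12$.
Hence $s\ge\alpha$ and $(r,\alpha,\alpha)\in\mc R_{N+1}$.

\subsubsection{Upper bound for $L$ layers}
Take any $L$-layering and put $\sigma=C-I(U;Y)$.
We have $I(U;Y)=I(X;Y)-I(X;Y|U)$, where
\[
I(X;Y)=H(A)+\tfrac12H(B|A),\qquad I(X;Y|U)=H(A|U)+\tfrac12H(B|A,U).
\]
Therefore $H(X|U)\le2\sigma$ and $H(A)\ge\log|\mc A|-\sigma$.
So there is $\sigma_0>0$, depending only on $N$, such that $\sigma\le\sigma_0$ implies $\Pr(A\in\mc A_i)\le2\pi_i$ for all $i$.
Assume first that $\sigma\le\sigma_0$.
We construct a channel $\nu$ for which both $\sD(\nu)$ and $\sE(\nu)$ are small.

For $0\le\ell<L$ define
\[
\imath_\ell=-\log P(B|A,U^\ell),\qquad H_\ell=\Ex\,\imath_\ell,\qquad F_\ell=\mathsf 1\{\imath_\ell\ge1\}.
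\]
Since $h(p)\le2p\log(1/p)$ for $p\le\frac12$,
\begin{equation}\label{eq:half}
\Ex F_\ell\le H_\ell\le2\,\Ex[F_\ell\imath_\ell].
\end{equation}
Let $\delta$ be the random variable that equals $\delta_i$ when $A\in\mc A_i$.
As $B$ is a bit, $\Ex[\imath_\ell\mathsf 1\{A\in\mc A_i\}]\le\min(H_\ell,2\pi_i)$.
Thus
\begin{equation}\label{eq:geo}
\Ex[\delta\imath_\ell]\le\sum_i\min(\delta_iH_\ell,\ 2\tau/\delta_i)\le4\sqrt{2\tau H_\ell}.
\end{equation}
Indeed, the sum splits into two geometric series of ratio $\frac12$, each with largest term at most $\sqrt{2\tau H_\ell}$.

Put $\rho_\ell=2\Ex[\delta\imath_\ell]/H_\ell\le\frac14$, with $\rho_\ell=0$ if $H_\ell=0$.
Let $\rho=\max_{\ell<L}\rho_\ell F_\ell$, which is a function of $(U,X)$.
Let $\nu$ deliver $A$ and erase $B$ with probability $\frac12+\delta-\rho$.
For $\frac12\le\lambda\le\frac58$ we have $d(x\|\lambda)\le(x-\lambda)^2/(\lambda(1-\lambda)\ln2)\le7(x-\lambda)^2$.
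So \eqref{eq:half} and \eqref{eq:geo} give
\[
\sD(\nu)\le7\,\Ex\rho^2\le7\sum_{\ell<L}\rho_\ell^2H_\ell\le896L\tau.
\]
Next, bound the conditional entropy by the cross entropy with the law that guesses an erased bit according to $P(B|A,U^\ell)$:
\[
H_\nu(X|Z,U^\ell)\le\Ex[(\tfrac12+\delta-\rho)\imath_\ell]
\le\tfrac12H_\ell+\Ex[\delta\imath_\ell]-\tfrac12\rho_\ell H_\ell
=\tfrac12H_\ell=H(X|Y,U^\ell).
\]
It follows that, for every $\ell<L$,
\[
I_\nu(U;Z|U^\ell)\ge I_\nu(X;Z|U^\ell)-H(X|U)\ge I(X;Y|U^\ell)-2\sigma\ge R_\ell-2\sigma.
\]
Hence $\sE(\nu)\le2\sigma$ and $s\le896L\tau+2\sigma$.
If instead $\sigma>\sigma_0$, then $s\le\sE(q)\le C\le C\sigma/\sigma_0$.

A triple $(r',\alpha',\kappa)$ that satisfies \eqref{eq:RL} has $\sigma\le C-r'-\alpha'$.
So every triple in $\mc R_L$ obeys
\[
2\alpha'-\kappa\le896L\tau+(2+C/\sigma_0)(C-r'-\alpha').
\]
This inequality is affine, so it extends to the closed convex hull.
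At $(r,\alpha)$ it gives $\kappa\ge2\alpha-896L\tau\ge(2-448L/N)\alpha\ge(2-\eta)\alpha$.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:cap}}\label{app:cap}
Apply Theorem~\ref{thm:inner} to the product channels, filling leftover positions with a fixed symbol that Bob ignores.
This shows that the closed union lies in $\mc C_A\subseteq\mc C_{1,\epsilon}$.

For the reverse inclusion, take codes that achieve $(r,\alpha,\kappa)\in\mc C_{1,\epsilon}$.
We test them against two attacks, following the hypothesis-testing approach of \cite{maurer}.
To allow $\epsilon>0$, we condition on correct decoding, as in \cite{tyagi}.

\subsubsection{Change of measure}
Let $U=(M,K)$.
Let $P$ be the law of $(U,\mb X,\mb Y,\hat M)$ without an attack, and let $\tilde P=P(\cdot|\hat M=M)$.
Write $\tilde{\mb Y}$ for Bob's observation under $\tilde P$.
From now on, $(U,\mb X)$ has its law under $\tilde P$.

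With $\Delta=-\log(1-\varepsilon)=O(1)$, we have $\tilde P\le2^\Delta P$ and $D(\tilde P\|P)=\Delta$.
By the chain rule, every marginal or conditional divergence between these two laws is at most $\Delta$.
In particular,
\begin{equation}\label{eq:fano}
H(M|K)\ge\log|\mc M|-\Delta,\qquad
H(M|K,\tilde{\mb Y})\le\Ex_{\tilde P}[-\log\varphi(M|\tilde{\mb Y},K)]\le\Delta.
\end{equation}

Fix any channel $\nu$ from $(U,\mb X)$ to $\mc Z^n$, and put $\sD(\nu)=D(\nu\|q^{\otimes n}|\tilde P_{U\mb X})$.
Consider the following \emph{reference experiment}.
Draw $(U,\mb X)$ from $\tilde P$, draw $\mb Z$ from $\nu$, and set $K'=K$.
Then draw $(M',\mb Y',\hat M')$ from the law of $(M,\tilde{\mb Y},\hat M)$ given $K$ under $\tilde P$, conditionally independently of the rest.
Here $\hat M'=M'$, and
\[
\Pr(M'=M)=\sum_{m,k}\tilde P(m,k)\tilde P(m|k)\le2^\Delta/|\mc M|\to0.
\]
So the event $\hat M'\notin\{M,!\}$ has reference probability $1-o(1)$.
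Under a real attack, with $\mb Y'$ and $\hat M'$ denoting Bob's observation and output, it has probability at most $\omega$.
By data processing, for any collection of variables that includes $M$ and $\hat M'$,
\begin{equation}\label{eq:test}
D(\text{reference}\,\|\,\text{attack})\ge(1-o(1))\log(1/\omega)-1\ge n\alpha-o(n).
\end{equation}

\subsubsection{Two attacks}
In the first attack, \Grima{} ignores $\mb Z$ and uses an input law that attains $\sG(\tilde{\mb Y})$.
Apply the chain rule to $U$, $\mb Y'$, $\hat M'$, in this order.
With Lemma~\ref{lem:G}(b), it bounds the divergence by
\[
\Delta+\big[I(K;\tilde{\mb Y})+\sG(\tilde{\mb Y})\big]+\Delta.
\]

In the second attack, he draws a guess $K'$ from the reference posterior of $K$ given $\mb Z$, defined arbitrarily where $\mb Z$ has reference probability zero.
He then draws $M'$ from $\tilde P_{M|K}(\cdot|K')$.
Finally he sends $\mb V\sim\xi(\cdot|M',K')$, where $\xi$ attains $\sG(\tilde{\mb Y}|U)$.
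Apply the chain rule to $(U,\mb X)$, $\mb Z$, $K'$, $M'$, $\mb Y'$, $\hat M'$, in this order.
It bounds the divergence by
\[
\Delta+\sD(\nu)+H_\nu(K|\mb Z)+0+\sG(\tilde{\mb Y}|U)+\Delta,
\]
where the last term comes from \eqref{eq:fano}.

\subsubsection{Returning to the channel $t$}
Let $\mb Y$ now be the output of $t^{\otimes n}$ when $(U,\mb X)\sim\tilde P$.
Marton's inequality \cite{marton} says that any law $Q'$ on $\mc Y^n$ can be coupled to a product law $Q$ with expected Hamming distance at most $\sqrt{nD(Q'\|Q)}$.
Apply it for each value of $(U,\mb X)$ and use Jensen's inequality.
This couples $\tilde{\mb Y}$ to $\mb Y$ with expected distance at most $\sqrt{n\Delta}$.
By Lemma~\ref{lem:G}(c), we may replace $\tilde{\mb Y}$ by $\mb Y$ in the mutual informations and in $\sG$ at a cost $o(n)$.

Together with \eqref{eq:fano} and \eqref{eq:test}, this gives a sequence $\eta_n\to0$, independent of $\nu$, such that
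\begin{align}
\log|\mc M|-n\eta_n&\le I(M;\mb Y|K),\label{eq:c1}\\
n(\alpha-\eta_n)&\le I(K;\mb Y)+\sG(\mb Y),\label{eq:c2}\\
n(\alpha-\eta_n)&\le\sD(\nu)+H_\nu(K|\mb Z)+\sG(\mb Y|U).\label{eq:c3}
\end{align}
Enlarge $\eta_n$ so that also $\log|\mc M|\ge n(r-\eta_n)$ and $\log|\mc K|\le n(\kappa+\eta_n)$.
Put
\[
r'=n(r-2\eta_n),\qquad \alpha'=n|\alpha-\eta_n|^+,\qquad \kappa'=n(\kappa+2\eta_n).
\]
The right sides of \eqref{eq:c2} and \eqref{eq:c3} are nonnegative, so they bound $\alpha'$.
Use in turn \eqref{eq:c1}, the sum of \eqref{eq:c1} and \eqref{eq:c2}, and \eqref{eq:c3} with $\nu=q^{\otimes n}$:
\begin{equation}\label{eq:three}
r'\le I(U;\mb Y),\qquad r'+\alpha'\le I(U;\mb Y)+\sG(\mb Y),\qquad \alpha'-\kappa'\le\sG(\mb Y|U).
\end{equation}
Finally, add \eqref{eq:c1}--\eqref{eq:c3} and use $H_\nu(K|\mb Z)\le\log(|\mc M||\mc K|)-I_\nu(U;\mb Z)$.
For every $\nu$,
\[
2\alpha'-\kappa'\le I(U;\mb Y)+\sG(\mb Y)+\sG(\mb Y|U)+\sD(\nu)-I_\nu(U;\mb Z).
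\]
By Corollary~\ref{cor:one}, $(r',\alpha',\kappa')\in\mc R_1(t^{\otimes n},q^{\otimes n},\tilde t^{\otimes n})$ for large $n$.
Divide by $n$ and let $n\to\infty$.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
Continue from Appendix~\ref{app:cap}, and let $X$ be a uniformly chosen coordinate of $\mb X$.
Then $I(U;\mb Y)\le I(\mb X;\mb Y)\le nI(X;Y)$.
By Lemma~\ref{lem:G}(a),(b), with product laws as test inputs,
\[
I(\mb X;\mb Y)+\sG(\mb Y)\le n[I(X;Y)+\sG(Y)],\qquad
\sG(\mb Y)\le\sG(\mb Y|U)\le\sG(\mb Y|\mb X)\le n\sG(Y|X).
\]
Insert these bounds into \eqref{eq:three}.
Also add \eqref{eq:c2} to \eqref{eq:c3}, the latter taken for a memoryless channel $\nu^{\otimes n}$:
\[
2\alpha'-\kappa'\le2n\sG(Y|X)+nD(\nu\|q|P_X)+I(K;\mb Y)-I_\nu(K;\mb Z).
\]
By \eqref{eq:ck}, the last difference is at most $nC_s(t,\nu;0)$.
Passing to a subsequence along which $P_X$ converges proves \eqref{eq:feas} and \eqref{eq:outer}.

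These bounds show that \eqref{eq:feas} is necessary for $\kappa_1<\infty$, and that $\kappa_1\ge\beta^*$.
If $q$ is less noisy than $t$, the choice $\nu=q$ gives $\kappa_1\ge2\beta^*$.

Conversely, take a maximizing $P_X$ and $U=X$ in Corollary~\ref{cor:one}.
Its conditions hold with $\kappa=2\beta^*$.
This proves the sufficiency of \eqref{eq:feas} and parts 1 and 2.

For part 3 we may assume $\beta^*>0$, so that $\bar R\ge r+\beta^*$ by \eqref{eq:feas}.
Let $\mu(z)$ be the law proportional to $\max_xq(z|x)$.
The hypothesis gives $q(z|x)\le2^r\mu(z)$.
Hence $I_\nu(X;Z)\le D(\nu\|\mu|P_X)\le\sD(\nu)+r$.
The minimum in Corollary~\ref{cor:one} is therefore at least $\bar R-r\ge\beta^*$, and $\kappa=\beta^*$ suffices.
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:many}}\label{app:many}
Write $C_s=C_s(t,q;r+\alpha)$.

\subsubsection{Achievability}
Let $(W,U,X)$ attain $C_s$.
Use the layers $(W,U)$ with $R_0=I(U;Y)$, $R_1=I(U;Y|W)$ and $\beta=\alpha$.
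Then $\sE(q)\ge C_s$.
If $\sum_i\sD(\nu_i)\le\alpha$, at most $\sqrt j$ indices have $\sD(\nu_i)>\alpha/\sqrt j$.
Each of them contributes at most $\alpha$ to $\Psi_j(\alpha)$.
For the other indices, Pinsker's inequality and continuity give $\sE(\nu_i)\ge C_s-o(1)$, uniformly as $j\to\infty$.
By Theorem~\ref{thm:inner},
\[
\kappa_j(r,\alpha)\le\alpha+\Psi_j(\alpha)\le j|\alpha-C_s|^++o(j).
\]

\subsubsection{Converse}
Fix $j$ and codes that achieve $(r,\alpha,\kappa)\in\mc C_{j,0}$.
By the chain rule, some round $i$ has $I(K;\mb Z_i|S)\le j^{-1}\log|\mc K|$, where $S=(\mb Z_1,\dots,\mb Z_{i-1})$.
Drop the index $i$, and note that $S-K-\mb Y$.

Let \Grima{} send a sample from $P_{\mb Y|S}$.
Compare this with the experiment in which Bob receives a fresh sample from $P_{\mb Y|K}$.
There he accepts a wrong message with probability at least $1-\varepsilon-1/|\mc M|$.
The divergence of that experiment from the attack is $I(K;\mb Y|S)$.
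As in \eqref{eq:test}, it follows that $I(K;\mb Y|S)\ge n\alpha-o(n)$.

Fano's inequality gives $\log|\mc M|=O(n)$ and $I(M;\mb Y|K,S)\ge\log|\mc M|-o(n)$.
Also $I(M;\mb Z|K,S)\le\log|\mc M|$.
With $U=(M,K)$, we obtain
\[
I(U;\mb Y|S)\ge n(r+\alpha)-o(n),\qquad
I(U;\mb Y|S)-I(U;\mb Z|S)\ge n(\alpha-\kappa/j)-o(n).
\]
By \eqref{eq:ck}, monotonicity and upper semicontinuity, $\alpha-\kappa/j\le C_s$.
Thus $\kappa_j(r,\alpha)\ge j|\alpha-C_s|^+$ for every $j$.
\hfill\IEEEQED

\subsection{Proofs of Lemmas~\ref{lem:ch}, \ref{lem:G} and \ref{lem:bec}}\label{app:lem}

\subsubsection{Proof of Lemma~\ref{lem:ch}}
The case $b=0$ is trivial, so scale to $b=1$.
Since $2^x\le1+x$ on $[0,1]$, independence gives $\Ex2^\Xi\le e^{\Ex\Xi}\le2^{2\Ex\Xi}$.
The mean of a continuous convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem~4]{hoeffding}.
So the same bound holds in that case.
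Markov's inequality finishes the proof.
\hfill\IEEEQED

\subsubsection{Proof of Lemma~\ref{lem:G}}
By the standing assumption, a uniform input to $\tilde t$ gives every output probability at least some $c_0>0$.

(a) Mixing $\xi$ with weight $\eta$ of the uniform law raises the divergence by at most $-\log(1-\eta)$.
The minimum over such mixtures is finite and continuous in $P_{SY}$, because their output probabilities are at least $\eta c_0$.
So $\sG$ is a uniform limit of continuous functions.
For the inequality, average an optimal $\xi(\cdot|u)$ over $P_{U|S}$ and use the joint convexity of divergence.

(b) For each $\xi$, we have $D(P_{Y|U}\|\tilde t\xi|P_U)=I(U;Y|S)+D(P_{Y|S}\|\tilde t\xi|P_S)$.

(c) Let $n\delta$ be the expected distance.
By Fano's inequality in each coordinate and concavity, both $H(\mb Y|\tilde{\mb Y})$ and $H(\tilde{\mb Y}|\mb Y)$ are at most $nh(\delta)+n\delta\log|\mc Y|=O(\sqrt n\log n)$.
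This proves the claim for entropies.
It remains to treat
\[
\sG(\mb Y|S)+H(\mb Y|S)=\min_\xi\Ex\big[-\log(\tilde t^{\otimes n}\xi)(\mb Y|S)\big].
\]
Modify an optimal $\xi$ by replacing each input letter, independently with probability $1/n$, by a uniform letter.
For $n\ge2$, every output probability remains at least $(1-1/n)^n\ge\frac14$ times its old value.
The new output law is that of $\xi$ through a memoryless channel with entries in $[c_0/n,1]$.
Its logarithm therefore changes by at most $\log(n/c_0)$ when one coordinate changes.
So the minimum for $\tilde{\mb Y}$ exceeds the minimum for $\mb Y$ by at most $2+n\delta\log(n/c_0)$.
Exchange the two sequences for the reverse bound.
\hfill\IEEEQED

\subsubsection{Proof of Lemma~\ref{lem:bec}}
Let $x_0$ and $x_1$ be the erasure probabilities of the two inputs.
The divergence is $\frac12d(x_0\|\lambda)+\frac12d(x_1\|\lambda)=d(x\|\lambda)+J$.
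Since $B$ is uniform,
\[
J=x\,[1-H(B|\text{erased})]+(1-x)\,[1-H(B|\text{not erased})]\ge x-x\,H(B|\text{erased})=x-H_\nu(B|Z).
\]
\hfill\IEEEQED

\end{document}
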